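# The Price of Adaptation in High-dimensional Score Testing under Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive association tests are meant to be nearly as powerful as a test built for the true association pattern. We determine how far this is possible. The model has $p$ Gaussian scores with known covariance, and effects drawn independently from an unknown distribution that is unimodal at zero. The price of adaptation is the factor in sample size that a single test needs in order to match, within a fixed tolerance, the total error of the oracle that knows this distribution. Over all correlation matrices, the largest price is of exact order $\sqrt{\log\log p/\log\log\log p}$, so no constant factor suffices. More generally, if the variances differ by a factor of at most $\Lambda\le p$, the order is $\sqrt{N/\log N}$, where $N=3+\log(\Lambda\log p)$. For symmetric effects it is $N^{1/4+o(1)}$. The upper bounds are attained by combining weighted sums of powered scores with stratified burden scores. Under a bounded condition number the price is bounded. We also extend the results to local alternatives in logistic regression with Gaussian predictors of known covariance that are independent of the nuisance covariates.

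*Key words and phrases:* Adaptive tests, Burden test, High-dimensional testing, Linkage disequilibrium, Power envelope

## 1. Introduction

A set of genetic markers can be associated with a trait through a few large effects, through many small ones, or through effects of many sizes and either sign. Burden tests, sum-of-squares tests and supremum tests each suit some of these patterns. Wu, Xu and Pan (2019), following Pan et al. (2014), therefore combined several sums of powered scores into the adaptive aSPU test for generalized linear models (GLMs). They derived its null distribution under weak dependence. In their simulations it was usually close to the best of the competing tests.

Their aim raises a basic question. Can one test be nearly as powerful as the best possible test for every association pattern, however the markers are correlated? We take the pattern to be the distribution $G$ of the effects and the benchmark to be the likelihood ratio test that knows $G$. We then ask by what factor the sample size must grow to make up for not knowing $G$.

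We answer this for Gaussian scores with known covariance $\Sigma$, independent effects with a common distribution unimodal at zero, and a fixed error tolerance. Let the variances lie in $[1,\Lambda]$ with $\Lambda\le p$, and put $N=3+\log(\Lambda\log p)$.

| Covariance | Effect distribution | Worst-case factor |
|---|---|---|
| arbitrary | unimodal | of exact order $\sqrt{N/\log N}$ |
| arbitrary | symmetric and unimodal | $N^{1/4+o(1)}$ |
| bounded condition number | unimodal | bounded |

Thus the aim can almost be met, with no mixing, incoherence, sparsity or moment condition. It cannot be met exactly. The largest part of the price comes from the burden component, because a single $G$ can shift about $N/\log N$ groups of markers in separately chosen directions.

Section 2 defines the problem and reviews earlier work. Section 3 gives the test and the matching bounds, first without and then with nuisance parameters. Section 4 treats regular covariances and the aSPU test. All proofs are in the Supplementary Material at the end.

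## 2. Some Existing Tests

We observe a score vector

$$U\sim N(\sqrt n\,\Sigma\beta,\ \Sigma),\tag{2.1}$$

where $\Sigma=(\sigma_{ij})_{p\times p}$ is known and possibly singular, and we test $H_0:\beta=0$. Model (2.1) is exact for normal linear regression with known variance and any fixed design, once the covariates have been projected out. It is also the local limit of a regular GLM.

Choose vectors $x_j$ with $\langle x_i,x_j\rangle=\sigma_{ij}$. By sufficiency, (2.1) is equivalent to observing

$$y=\sqrt n\sum_j\beta_jx_j+\xi,\qquad \xi\sim N(0,I),\qquad U_j=\langle x_j,y\rangle .$$

We write $|\cdot|$ for the Euclidean norm. For a random vector $V$ independent of $\xi$, let $\mathrm{TV}(V)$ be the total variation distance between $V+\xi$ and $\xi$.

Under the alternative, $\beta_1,\dots,\beta_p$ are i.i.d. with law $G$. The risk $R_n(\phi,G)$ of a possibly randomized test $\phi$ is the sum of its two error probabilities. The oracle risk is

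$$R_n^*(G)=\inf_\phi R_n(\phi,G)=1-\mathrm{TV}\Big(\sqrt n\sum_j\beta_jx_j\Big).$$

It is nonincreasing in $n$, since noise can be added to the data. For a class $\mathcal G$ closed under scaling and for $\delta\in(0,1)$, the *price of adaptation* is

$$\kappa_\delta(\Sigma,\mathcal G)=\inf\{K\ge1:\text{ some }\phi\text{ has }R_{Kn}(\phi,G)\le R_n^*(G)+\delta\text{ for all }G\in\mathcal G\}.$$

It does not depend on $n$.

The test of Goeman et al. (2006) uses $\sum_jU_j^2$. The aSPU test takes the smallest p-value among $\sum_jU_j^\gamma$, $1\le\gamma\le\gamma_u$, and $\max_jU_j^2/\sigma_{jj}$. He et al. (2021) replaced the powers by U-statistics, whose Gaussian analogues are the Hermite polynomials used below.

For $\Sigma=I$, Kock and Preinerstorfer (2023) constructed a test that is consistent whenever some fixed $\ell_\gamma$-norm test is. Also for $\Sigma=I$, higher criticism adapts to sparse mixtures at the level of detection exponents (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014). Hall and Jin (2010) and Arias-Castro et al. (2011) obtained sharp boundaries under decaying or weak correlations. Minimax rates are known for equicorrelated noise (Kotekal and Gao, 2021) and for diagonal covariance (Chhor et al., 2022).

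The best-known unavoidable price of adaptation in testing is Spokoiny's (1996), for unknown smoothness. We know of no published result that determines the price of an unknown effect distribution under unrestricted covariance.

## 3. New Method

### 3.1 Testing Without Nuisance Parameters

We use two assumptions.

**C1.** $p\ge3$ and $1\le\sigma_{jj}\le\Lambda$ for all $j$. As above, $N=3+\log(\Lambda\log p)$.

**C2.** $G\in\mathcal G_D$ for some $D\ge1$. Here $\mathcal G_D$ consists of the laws of products $W\zeta$, where $\zeta$ is an arbitrary real random variable and $W$ is independent of $\zeta$, with a density on $[0,1]$ bounded by $D$.

**Remark 1.** By Khinchine's representation, $\mathcal G_1$ is the class of all laws unimodal at zero, a common model for effects (Stephens, 2017). It contains spike-and-slab laws of every sparsity with normal, half-normal, exponential or Cauchy slabs. Taking $W$ uniform on $[1-1/D,1]$ allows any effect distribution up to a relative perturbation of $1/D$. Theorem 1(iii) does not use C2.

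We first construct weights that depend only on $\Sigma$. For even $\gamma$ and $w\in[0,\infty)^p$, put

$$\mathcal E_\gamma(w)=\Big(\sum_{i,j}w_iw_j\sigma_{ij}^\gamma\Big)^{1/2},\qquad a_{\gamma j}(w)=\sum_iw_i\sigma_{ij}^\gamma,\qquad \|v\|_{\gamma,w}=\Big(\sum_iw_i\langle x_i,v\rangle^\gamma\Big)^{1/\gamma}.$$

The number $a_{\gamma j}(w)$ is a weighted linkage disequilibrium score of order $\gamma$. The function $\mathcal E_\gamma(w)$ is the Euclidean norm of the tensor $\sum_iw_ix_i^{\otimes\gamma}$, and it is nondecreasing in each $w_i$. Moreover,

$$\|v\|_{\gamma,w}^\gamma\le\mathcal E_\gamma(w)|v|^\gamma,\qquad \|x_j\|_{\gamma,w}^\gamma=a_{\gamma j}(w).\tag{3.1}$$

Let $\Gamma$ consist of $2$ and the positive even integers up to $\log p$. Let $\mathcal T$ consist of the integer powers of $2$ in $[(\log p)^{-1/2},2\sqrt\Lambda]$. It has at most $N$ elements, and the largest exceeds $\sqrt\Lambda$.

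**PROPOSITION 1.** *Assume C1 and let $\gamma$ be even.*

*(i) For each $t\in\mathcal T$ there are a vector $w^{(\gamma,t)}\ge0$ with $\mathcal E_\gamma(w^{(\gamma,t)})=1$ and a number $\rho_{\gamma,t}\ge0$ such that $z=\rho_{\gamma,t}w^{(\gamma,t)}$ lies in $[0,1]^p$ and*

$$z_j=1\ \text{ if } a_{\gamma j}(w^{(\gamma,t)})<t^\gamma,\qquad z_j=0\ \text{ if } a_{\gamma j}(w^{(\gamma,t)})>t^\gamma .$$

*(ii) If at most $m$ of the vectors $w^{(\gamma,t)}$, $t\in\mathcal T$, are distinct, there is $w^{(\gamma)}\ge0$ with $\mathcal E_\gamma(w^{(\gamma)})^2\le m$ and $a_{\gamma j}(w^{(\gamma)})\ge a_{\gamma j}(w^{(\gamma,t)})$ for all $j$ and $t$.*

The proof obtains these weights from convex programs. Fix a number $m\ge3$ that is valid in (ii) for every $\gamma\in\Gamma$. Except in Section 4, we take $m=N$. Define the seminorms

$$\nu_\gamma(v)=\frac{\|v\|_{\gamma,w^{(\gamma)}}}{\sqrt\gamma\,m^{1/(2\gamma)}},\qquad \nu_{2,t}(v)=\frac{\|v\|_{2,w^{(2,t)}}}{\sqrt{\log m}},\qquad \nu_\infty(v)=\max_j\frac{|\langle x_j,v\rangle|}{|x_j|\sqrt{\log p}}$$

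for $\gamma\in\Gamma$ and $t\in\mathcal T$. Let $\nu$ be the maximum of all of them, and put $s_j=\nu(x_j)$. By (3.1),

$$(\log p)^{-1/2}\le|x_j|/\sqrt{\log p}\le s_j\le|x_j|\le\sqrt\Lambda.\tag{3.2}$$

Next we stratify the variables. Put $L=m^{1/10}$ and $J_g=\{j:L^{g-1}<s_j\le L^g\}$ for integers $g$. The number $M$ of nonempty strata satisfies

$$M\le2+5N/\log m.\tag{3.3}$$

Let $\Pi$ be the projection onto the span of the vectors $\sum_{j\in J_g}x_j$. Then $|\Pi y|^2$ is the joint chi-squared statistic of the burden scores $\sum_{j\in J_g}U_j$. Put $\bar\nu(v)=\max\{\nu(v),|\Pi v|/M^{1/4}\}$.

Finally, let $H_\gamma$ be the monic Hermite polynomial for the standard normal law, and define

$$T_\gamma(U)=\sum_jw_j^{(\gamma)}\sigma_{jj}^{\gamma/2}H_\gamma(U_j/\sqrt{\sigma_{jj}}),\qquad Q_\gamma=E\big[T_\gamma(U/2+\sqrt3\,U^*/2)^2\,\big|\,U\big],$$

where $U^*\sim N(0,\Sigma)$ is independent of $U$. For $0<\epsilon<1/4$, the test $\phi_\epsilon$ rejects if any of the following holds:

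(a) $|\Pi y|^2>\operatorname{rank}\Pi+\sqrt{8M/\epsilon}$;

(b) $\sum_jw_j^{(2,t)}(U_j^2-\sigma_{jj})>4\log(4m/\epsilon)$ for some $t\in\mathcal T$;

(c) $Q_\gamma>2^{\gamma+1}\gamma!\,m/\epsilon$ for some $\gamma\in\Gamma$;

(d) $\max_jU_j^2/\sigma_{jj}>2\log(8p/\epsilon)$.

The test detects every mean vector that is large in the seminorm $\bar\nu$.

**PROPOSITION 2.** *Under C1, $\phi_\epsilon$ has size at most $\epsilon$. There is $C_1=C_1(\epsilon)$ such that, if $y=v+\xi$ with $\bar\nu(v)\ge C_1$, it rejects with probability at least $1-\epsilon$.*

The main step is a converse: if the signal is small in $\bar\nu$, the oracle cannot detect it either.

**PROPOSITION 3.** *Assume C1 and let $V=\sum_j\theta_jx_j$, with the $\theta_j$ i.i.d. from $G$. Put $K_0=\sqrt M+m^{9/20}\sqrt{\log m}$. There is $c=c(\epsilon,D)>0$ such that the following hold with $\eta=c/\sqrt{K_0}$.*

*(i) Under C2, $\Pr\{\bar\nu(V)>\eta\}\ge\mathrm{TV}(V)-2\epsilon$.*

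*(ii) If $G$ is also symmetric, (i) holds with $K_0$ replaced by $m^{1/4}\sqrt{\log m}$.*

*(iii) For every $G$, $\Pr\{\bar\nu(V)>\eta\}\ge\mathrm{TV}(V)/32-\epsilon$.*

**THEOREM 1.** *Let $\delta\in(0,1)$, $D\ge1$ and $\phi=\phi_{\delta/4}$. There is $C=C(\delta,D)$ such that the following hold for every $n$ and every $\Sigma$ satisfying C1.*

*(i) If $K\ge C\sqrt{N/\log N}$, then $R_{Kn}(\phi,G)\le R_n^*(G)+\delta$ for all $G\in\mathcal G_D$.*

*(ii) If $K\ge CN^{1/4}\sqrt{\log N}$, the same holds for all symmetric $G\in\mathcal G_D$.*

*(iii) If $K\ge C\sqrt{N/\log N}$, then $1-R_{Kn}(\phi,G)\ge\{1-R_n^*(G)\}/32-\delta$ for every law $G$.*

Below this order, every test can fail almost completely at some $G$ where the oracle almost always succeeds.

**THEOREM 2.** *For each $\delta\in(0,1/2)$ there are $c,N_0>0$ with the following property. If $1\le\Lambda\le p$ and $N\ge N_0$, there are a matrix $\Sigma$ satisfying C1 and a finite family $\mathcal F\subset\mathcal G_1$ such that*

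$$\max_{G\in\mathcal F}R_1^*(G)\le\delta,\qquad \inf_\phi\max_{G\in\mathcal F}R_K(\phi,G)\ge1-\delta\quad\text{for all }K\le c\sqrt{N/\log N}.$$

*There is also a family of symmetric laws in $\mathcal G_1$ for which this holds for all $K\le c(N/\log N)^{1/4}$.*

Theorem 1(i), together with Theorem 2 at tolerance $(1-\delta)/3$, gives the main result. For $N<N_0$ the lower bound is trivial, since $\kappa_\delta\ge1$.

**COROLLARY 1.** *For fixed $\delta\in(0,1)$ and $D\ge1$, uniformly in $p\ge3$ and $1\le\Lambda\le p$,*

$$\sup_{\Sigma\text{ satisfying C1}}\kappa_\delta(\Sigma,\mathcal G_D)\asymp\sqrt{N/\log N}.$$

*As $p\to\infty$, this has order $\sqrt{\log\log p/\log\log\log p}$ for $\Lambda=1$ and order $\sqrt{\log p/\log\log p}$ for $\Lambda=p$.*

**Remark 2.** The matrix in Theorem 2 is block diagonal, with equicorrelated blocks of rapidly increasing size and decreasing within-block covariance. A rare type of effect misses the small blocks and has little influence on the large ones. Each type therefore acts mainly on one block, although all effects have the same law.

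### 3.2 Testing With Nuisance Parameters

Consider the logistic model $\operatorname{logit}\Pr(Y_i=1\mid X_i)=Z_i^\top\alpha+X_i^\top\beta$, $1\le i\le n$, with $\alpha$ unknown.

**C3.** The covariates $Z_i$ are fixed and $|Z_i^\top\alpha|\le B$. The $X_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ known. The fitted null probabilities $\hat\mu_i$ are computed from the responses and covariates only, and $|\operatorname{logit}\hat\mu_i|\le B$.

We apply $\phi_{\delta/4}$ to $U=\sum_i(Y_i-\hat\mu_i)X_i/|Y-\hat\mu|$.

**THEOREM 3.** *Under C1–C3, this test has size at most $\delta/4$. There is $C=C(\delta,D,B)$ such that, if $n\ge Cn_0\sqrt{N/\log N}$, its risk exceeds that of any test based on the first $n_0$ observations by at most*

$$\delta+2E\min\{1,C\sqrt n\,\beta^\top\Sigma\beta\}.$$

*The competing test may use $\alpha$ and $G$. For $\Lambda\le p$, the factor $\sqrt{N/\log N}$ cannot be replaced by one of smaller order.*

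**Remark 3.** The dimensions of $\alpha$ and $\beta$ are unrestricted. The remainder vanishes for local alternatives with $\beta^\top\Sigma\beta=o_P(n^{-1/2})$. Assumption C3 excludes confounding between the predictors and the covariates.

## 4. Regular Covariances and the aSPU Test

Strong correlation alone does not make adaptation costly.

**THEOREM 4.** *Let $p\ge3$. There is $C=C(\delta,D)$ for which (i) and (ii) hold.*

*(i) If $\sigma_{jj}=1$ and, for each even $\gamma$, $\sum_i\sigma_{ij}^\gamma$ does not depend on $j$, then $\kappa_\delta(\Sigma,\mathcal G_D)\le C$.*

*(ii) If $\Sigma$ is nonsingular, then $\kappa_\delta(\Sigma,\mathcal G_D)\le C\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.*

*(iii) Let $\Sigma=I$, and consider the aSPU test with fixed $\gamma_u$, calibrated at a fixed level by its limiting null law. There are symmetric $G_p\in\mathcal G_1$ with $R_1^*(G_p)\to0$ but $R_K(\mathrm{aSPU},G_p)\to1$ as $p\to\infty$, whenever $K\le\log p/(320\gamma_u\log\log p)$.*

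Part (i) covers all equicorrelated and all circulant correlation matrices. Part (ii) covers the eigenvalue condition of Wu, Xu and Pan (2019). By (iii), a fixed set of powers pays more for independent scores than $\phi_\epsilon$ pays for the worst covariance with $\Lambda\le p$.

## 5. Discussion

For i.i.d. unimodal effects, one test follows the oracle risk under every known covariance, at a price that is unbounded in general but grows very slowly. It differs from aSPU mainly in three ways: its powers go up to $\log p$, each power has weights computed from $\Sigma$, and the burden score is stratified.

The results concern orders of magnitude at a fixed error tolerance. We have not optimized the constants or studied numerical performance. For symmetric effects the two bounds differ by a factor $(\log N)^{3/4}$. For laws outside C2, such as exactly equal nonzero effects, we prove only the weaker guarantee in Theorem 1(iii).

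## Supplementary Material

### S1. Proof of Proposition 1

(i) Let $z$ minimize $\mathcal E_\gamma(z)-t^\gamma\sum_jz_j$ over $[0,1]^p$.

Suppose $z\ne0$. Then $\rho_{\gamma,t}=\mathcal E_\gamma(z)$ is positive, and we take $w^{(\gamma,t)}=z/\rho_{\gamma,t}$. The partial derivatives of the objective at $z$ are $a_{\gamma j}(w^{(\gamma,t)})-t^\gamma$. The stated properties are therefore the first-order conditions.

Suppose $z=0$. Let $z^0$ minimize $\mathcal E_\gamma$ over the probability simplex. Since $0$ minimizes the first problem, $\mathcal E_\gamma(z^0)\ge t^\gamma$. For $w=z^0/\mathcal E_\gamma(z^0)$, the first-order conditions give $a_{\gamma j}(w)\ge\mathcal E_\gamma(z^0)\ge t^\gamma$ for all $j$. Take this $w$ and $\rho_{\gamma,t}=0$.

(ii) The argument is the classical one for subadditivity of capacity under a nonnegative kernel (cf. Fuglede, 1960). Put $h_j=\max_ta_{\gamma j}(w^{(\gamma,t)})$, and let $w$ maximize $2h^\top w-\mathcal E_\gamma(w)^2$ over $w\ge0$. A maximizer exists because $\mathcal E_\gamma(w)\ge|w|$. It satisfies $a_{\gamma j}(w)\ge h_j$ and $h^\top w=\mathcal E_\gamma(w)^2$.

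Split $w$ into at most $m$ vectors $w^{[l]}$ with disjoint supports, according to which $w^{(\gamma,t)}$ attains $h_j$. Cauchy–Schwarz, applied twice, gives

$$\mathcal E_\gamma(w)^2=h^\top w\le\sum_l\mathcal E_\gamma(w^{[l]})\le\Big(m\sum_l\mathcal E_\gamma(w^{[l]})^2\Big)^{1/2}\le\sqrt m\,\mathcal E_\gamma(w).$$

The last step uses $\sigma_{ij}^\gamma\ge0$. ∎

### S2. Proof of Proposition 2

Under $H_0$, each of the four rules rejects with probability at most $\epsilon/4$.

- For (a), use Chebyshev's inequality.
- Each statistic in (b) equals $y^\top Ay-\operatorname{tr}A$, with $A\succeq0$ of Frobenius norm one. It exceeds $2\sqrt x+2x$ with probability at most $e^{-x}$ (Laurent and Massart, 2000). At most $m$ of these statistics are distinct.
- For (c), $EQ_\gamma=\gamma!\,\mathcal E_\gamma(w^{(\gamma)})^2\le\gamma!\,m$. Apply Markov's inequality and sum over even $\gamma$.
- For (d), use a union bound.

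Now let $y=v+\xi$. In (a), the mean increases by $|\Pi v|^2$ and the variance is at most $2M+4|\Pi v|^2$. In (b), the mean is $v^\top Av=\nu_{2,t}(v)^2\log m$ and the variance is at most $2+4v^\top Av$. Chebyshev's inequality therefore handles large values of $|\Pi v|/M^{1/4}$ or $\nu_{2,t}(v)$. A normal tail bound handles large $\nu_\infty(v)$.

For (c) we use Borell's (1982) reverse hypercontractive inequality in the following form. If $f\ge0$ and $\tilde f(z)=Ef(z/2+\sqrt3\,\xi/2)$, then

$$E\{1/\tilde f(\xi)\}\le\{E\sqrt{f(\xi)}\}^{-2}.$$

Regard $T_\gamma$ as a function of $y$ and take $f(z)=T_\gamma(v/2+z)^2$, so that $Q_\gamma=\tilde f(\xi)$. Since $ET_\gamma(v/2+\xi)=\|v/2\|_{\gamma,w^{(\gamma)}}^\gamma$, we get

$$E(1/Q_\gamma)\le\frac{4^\gamma}{\gamma^\gamma m\,\nu_\gamma(v)^{2\gamma}}.$$

By Markov's inequality, $Q_\gamma$ stays below its threshold with probability at most $(2/\epsilon)\{8/\nu_\gamma(v)^2\}^\gamma$. This is at most $\epsilon$, for every $\gamma\ge2$, once $\nu_\gamma(v)\ge C_1(\epsilon)$. ∎

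### S3. Two Lemmas

**LEMMA 1.** *Let $\|\cdot\|=\|\cdot\|_{\gamma,w}$ with $\gamma$ even and $w\ge0$. Let $u_j$ be independent symmetric random vectors with $\|u_j\|\le b$. If $\Pr(\|\sum_ju_j\|\le b)\ge\pi>0$, then*

$$\sum_jE\|u_j\|^\gamma\le224\,\pi^{-2}(10b)^\gamma .$$

*Proof.* Put $R=10b$. Greedily form $r$ disjoint groups of indices, each with $\sum E\|u_j\|^\gamma\in[R^\gamma,2R^\gamma]$, leaving a remainder whose sum is below $R^\gamma$.

Fix a group and put $F=\sum\|u_j\|^\gamma$ over it. Then $EF^2\le(EF)^2+b^\gamma EF\le2(EF)^2$. The Paley–Zygmund inequality gives $\Pr(F\ge R^\gamma/2)\ge1/8$.

Condition on the $u_j$ and multiply them by independent random signs. Let $S$ be the signed sum over the group, and put $\tau_i^2=\sum_j\langle x_i,u_j\rangle^2$. Since $\gamma\ge2$, we have $\sum_iw_i\tau_i^\gamma\ge F$. By Paley–Zygmund again, each event $|\langle x_i,S\rangle|\ge\tau_i/2$ has probability at least $3/16$. Hence, with probability at least $1/14$, the indices $i$ for which it occurs carry at least $1/8$ of $\sum_iw_i\tau_i^\gamma$. Altogether, with probability at least $1/112$,

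$$\|S\|\ge(R/2)16^{-1/\gamma}\ge R/8>b.$$

Kleitman's (1970) theorem says that, for $l$ vectors of norm greater than $b$ in any normed space, a uniformly signed sum lies in a given ball of radius $b$ with probability at most $2^{-l}\binom l{\lfloor l/2\rfloor}\le(l+1)^{-1/2}$. It extends to seminorms by passing to the quotient. As in Kanter (1976), apply it conditionally to the group sums. The number $l$ of these with norm greater than $b$ stochastically dominates a $\mathrm{Bin}(r,1/112)$ variable. Therefore

$$\pi^2\le E(l+1)^{-1}\le112/(r+1).$$

The claim follows from $\sum_jE\|u_j\|^\gamma\le(2r+1)R^\gamma$. ∎

**LEMMA 2.** *Let $u_j$ be independent, bounded, centered random vectors, and let $(u_j')$ be an independent copy. Put $\Xi=\sum_{i,j}E\{\cosh(2\langle u_i,u_j'\rangle)-1\}$. Then $\mathrm{TV}(\sum_ju_j)\le\sqrt\Xi+\Xi$.*

*Proof.* We use the convolution method of Le Cam (1960). Let $\Delta_j$ be the law of $u_j$ minus the point mass $\delta_0$. For $t\in[0,1]$, let $P_t$ be the convolution of the probability measures $\delta_0+t\Delta_j$, and let $P_t^{(j)}$ omit the $j$th factor. Then

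$$\frac{dP_t}{dt}=\sum_j\Delta_j*P_t^{(j)}=\Big(\sum_j\Delta_j\Big)*P_t-t\sum_j\Delta_j*\Delta_j*P_t^{(j)}.$$

Write $\Phi_s=N(0,sI)$, and let $\|\cdot\|_1$ be the variation norm, which is submultiplicative under convolution. Using $\Phi_1=\Phi_{1/2}*\Phi_{1/2}$ and integrating over $t$, we get

$$2\,\mathrm{TV}\Big(\sum_ju_j\Big)\le\Big\|\Phi_1*\sum_j\Delta_j\Big\|_1+\frac12\sum_j\|\Phi_{1/2}*\Delta_j\|_1^2 .$$

Bounding each $L^1$ norm of a density by its Gaussian $L^2$ norm shows that the right side is at most

$$\Big\{\sum_{i,j}E(e^{\langle u_i,u_j'\rangle}-1)\Big\}^{1/2}+\frac12\sum_jE(e^{2\langle u_j,u_j'\rangle}-1).$$

The linear terms have mean zero, and $e^x-1-x\le2(\cosh x-1)$. So this is at most $\sqrt{2\Xi}+\Xi$. ∎

### S4. Proofs of Proposition 3 and Theorem 1

Write $\theta_j=\theta^0+W_j\zeta_j$. In parts (i) and (ii), take $\theta^0=0$ and use C2. In (ii) we may take $\zeta_j$ symmetric, by multiplying it by an independent sign. In (iii), take $\theta^0$ to be a median of $G$ and $W_j=1$. Put

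$$b=2D\eta/\epsilon,\qquad q_j=\Pr(|\zeta|s_j>b),\qquad \mathcal A=\{|\zeta_j|s_j\le b\text{ for all }j\}.$$

Given $\mathcal A$, the $\theta_j$ remain independent. Constants $C$ below depend only on $\epsilon$ and $D$, and not on $c$ or $\gamma$.

**Claim.** *Suppose that $\Pr(\mathcal A)\ge\epsilon$, or $\Pr(\mathcal A)\ge3/4$ in part (iii). Suppose also that $\Pr\{\bar\nu(V)\le\eta\mid\mathcal A\}\ge\epsilon$. If $c$ is small enough, then $\mathrm{TV}(V\mid\mathcal A)\le\epsilon$.*

The first hypothesis gives $1-q_j\ge\epsilon$ and $\sum_jq_j\le\log(1/\epsilon)$.

*Step 1: truncated moments.* Let $\nu_\bullet$ be one of the seminorms $\nu_\gamma$, or one of the $\nu_{2,t}$ with $\gamma=2$. Take two independent copies of $(\theta_j)$ conditioned on $\mathcal A$, and put $u_j=(\theta_j-\theta_j')x_j$. Then $\nu_\bullet(u_j)\le2b$, and $\nu_\bullet(\sum_ju_j)\le2b$ with probability at least $\epsilon^2$. By Lemma 1,

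$$\sum_jE\nu_\bullet(u_j)^\gamma\le(Cb)^\gamma.$$

Given $\zeta_j$, we have $|\theta_j-\theta_j'|\ge|\zeta_j|/(4D)$ with probability at least $1/4$. Under C2 this follows from the density bound on $W_j$. In part (iii) it holds because $\zeta_j'$ is zero or of the opposite sign with probability at least $1/2-q_j\ge1/4$. Hence

$$\sum_jE\{\zeta^\gamma\nu_\bullet(x_j)^\gamma;\ |\zeta|s_j\le b\}\le(Cb)^\gamma .$$

Since $\sum_jq_j\le C$, it follows that, for every $b'\ge b$,

$$\sum_jE\min\{b'^{\,\gamma},\ \zeta^\gamma\nu_\bullet(x_j)^\gamma\}\le(Cb')^\gamma.\tag{S.1}$$

*Step 2: moment tensors.* Let $h_\gamma(b')$ be the vector with entries $E(\zeta^\gamma;|\zeta|s_j\le b')$. We show that, for $b'\ge b$ and every even $\gamma$,

$$\mathcal E_\gamma\{h_\gamma(b')\}\le(Cb'\sqrt\gamma)^\gamma\sqrt m,\qquad \mathcal E_2\{h_2(b')\}\le Cb'^{\,2}m^{1/4}\sqrt{\log m}.\tag{S.2}$$

If $\gamma\notin\Gamma$, then $\gamma>\log p$. The triangle inequality and (3.2) then give $\mathcal E_\gamma\{h_\gamma(b')\}\le p(b'\sqrt{\log p})^\gamma\le(eb'\sqrt\gamma)^\gamma$.

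Now let $\gamma\in\Gamma$ and put $R=b'\sqrt\gamma\,m^{1/(2\gamma)}$. Fix $\zeta\ne0$ for which $J(\zeta)=\{j:|\zeta|s_j\le b'\}$ is nonempty. Other values of $\zeta$ do not contribute to $h_\gamma(b')$. By (3.2), $R/|\zeta|\ge(\log p)^{-1/2}$. Let $t=t(\zeta)$ be the smallest element of $\mathcal T$ exceeding $R/|\zeta|$, or the largest element of $\mathcal T$ if there is none. In both cases $t|\zeta|\le2R$.

For $j\in J(\zeta)$, Proposition 1(ii) and (3.1) give

$$a_{\gamma j}(w^{(\gamma,t)})\le\min\{(R/|\zeta|)^\gamma,\Lambda^{\gamma/2}\}<t^\gamma .$$

By Proposition 1(i), the indicator vector of $J(\zeta)$ is therefore at most $z=\rho_{\gamma,t}w^{(\gamma,t)}$. Also, $z_j>0$ implies $a_{\gamma j}(w^{(\gamma,t)})\le t^\gamma$. Hence

$$\zeta^\gamma\rho_{\gamma,t}=\sum_jz_j\zeta^\gamma a_{\gamma j}(w^{(\gamma,t)})\le\gamma^{\gamma/2}\sqrt m\sum_j\min\{(2b')^\gamma,\zeta^\gamma\nu_\gamma(x_j)^\gamma\}.$$

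Put $c_t=E\{\zeta^\gamma\rho_{\gamma,t};\,t(\zeta)=t\}$. Taking expectations and using (S.1), we obtain

$$h_\gamma(b')\le\sum_tc_tw^{(\gamma,t)}\ \text{ coordinatewise},\qquad\sum_tc_t\le(Cb'\sqrt\gamma)^\gamma\sqrt m .$$

Monotonicity of $\mathcal E_\gamma$ and the triangle inequality give the first bound in (S.2).

For the second bound, write $h=h_2(b')$ and apply the coordinatewise inequality to only one factor:

$$\mathcal E_2(h)^2\le\sum_tc_t\sum_jh_j\,a_{2j}(w^{(2,t)})\le Cb'^{\,2}\sqrt m\cdot Cb'^{\,2}\log m .$$

The last step is (S.1) for $\nu_{2,t}$.

*Step 3: fluctuations.* Put $d=E(V\mid\mathcal A)$, and apply Lemma 2 to $V-d$ given $\mathcal A$. For even $\gamma$, the vector of conditional central moments of the $\theta_j$ is at most $2^\gamma\epsilon^{-1}h_\gamma(b)$. Expanding the hyperbolic cosine and using (S.2) with $\gamma^\gamma\le e^\gamma\gamma!$, we get

$$\Xi\le\epsilon^{-2}\sum_{\gamma=2,4,\dots}\frac{8^\gamma}{\gamma!}\mathcal E_\gamma\{h_\gamma(b)\}^2\le Cb^4\sqrt m\log m+m\sum_{\gamma\ge4}(Cb)^{2\gamma}.$$

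In all three parts, $b^2\le Cc^2/(m^{1/4}\sqrt{\log m})$. Thus $\Xi\le Cc^4$ for small $c$. In part (ii), $d=0$ and the Claim follows.

*Step 4: the mean.* For parts (i) and (iii), put $\underline s_j=L^{g-1}$ for $j\in J_g$, and define

$$d'=\sum_j\{\theta^0+(EW)\,E(\zeta;|\zeta|\underline s_j\le b)\}x_j .$$

The coefficients are constant on strata, so $\Pi d'=d'$. Moreover, $d-d'=(EW)\sum_jE\{\zeta\psi_j(\zeta)\}x_j$, where

$$\psi_j(\zeta)=\frac{1\{|\zeta|s_j\le b\}}{1-q_j}-1\{|\zeta|\underline s_j\le b\}.$$

This function vanishes unless $|\zeta|s_j\le Lb$, and $E\psi_j^2\le q_j/(1-q_j)\le q_j/\epsilon$. For any unit vector $u$, Cauchy–Schwarz, (3.1) and (S.2) give

$$\langle d-d',u\rangle^2\le\Big(\sum_jE\psi_j^2\Big)\mathcal E_2\{h_2(Lb)\}\le Cb^2m^{9/20}\sqrt{\log m}\le Cc^2 .$$

Hence $|d-d'|\le Cc$.

If $d'\ne0$, take $u=d'/|d'|$. Given $\mathcal A$, the variance of $\langle V,u\rangle$ is at most $\epsilon^{-1}\mathcal E_2\{h_2(b)\}\le Cc^2$. With conditional probability at least $\epsilon$,

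$$|\langle V,u\rangle|\le|\Pi V|\le\eta M^{1/4}\le c.$$

Chebyshev's inequality now gives $|\langle d,u\rangle|\le Cc$. It follows that $|d'|\le Cc$, and so $|d|\le Cc$. Therefore $\mathrm{TV}(V\mid\mathcal A)\le\sqrt\Xi+\Xi+|d|\le\epsilon$ for small $c$. This proves the Claim.

*Parts (i) and (ii).* On $\mathcal A^c$, let $j$ be the first index with $|\zeta_j|s_j>b$, and condition on everything except $W_j$. The set of values of $W_j$ for which $\nu(V)\le\eta$ has diameter at most $2\eta/b$. Its probability is thus at most $2D\eta/b=\epsilon$. Consequently,

$$\Pr\{\bar\nu(V)\le\eta\}\le\epsilon+\Pr(\mathcal A)\Pr\{\bar\nu(V)\le\eta\mid\mathcal A\}.$$

If a hypothesis of the Claim fails, this is at most $2\epsilon$. Otherwise, $\mathrm{TV}(V)\le\Pr(\mathcal A^c)+\epsilon$ and $\Pr\{\bar\nu(V)>\eta\}\ge\Pr(\mathcal A^c)-\epsilon$. Both cases give the result.

*Part (iii).* Let $V'$ be an unconditional independent copy of $V$. Since $\zeta$ has median zero, $\Pr(|\zeta_j-\zeta_j'|s_j>b)\ge q_j/2$. So at least one of these independent events occurs with probability at least $\Pr(\mathcal A^c)/2$. Lévy's inequality for independent symmetric summands states that $\Pr\{\max_j\nu(u_j)>b\}\le2\Pr\{\nu(\sum_ju_j)>b\}$. As $b\ge2\eta$, it yields

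$$\Pr\{\bar\nu(V)>\eta\}\ge\tfrac12\Pr\{\nu(V-V')>b\}\ge\Pr(\mathcal A^c)/8 .$$

If $\Pr(\mathcal A)<3/4$, the left side is at least $1/32$. If only the second hypothesis of the Claim fails, it is at least $3(1-\epsilon)/4$. Otherwise it is at least $\{\mathrm{TV}(V)-\epsilon\}/8$. This proves Proposition 3.

*Theorem 1.* Take $\epsilon=\delta/4$, $m=N$ and $V=\sqrt n\sum_j\beta_jx_j$. If $K\ge C_1^2/\eta^2$, Proposition 2 gives

$$R_{Kn}(\phi,G)\le2\epsilon+\Pr\{\bar\nu(V)\le\eta\}.$$

Apply Proposition 3, noting from (3.3) that $\sqrt M+N^{9/20}\sqrt{\log N}\le C\sqrt{N/\log N}$. ∎

### S5. Proof of Theorem 2

Limits are taken as $N\to\infty$. Since $\Lambda\le p$, this forces $p\to\infty$, and eventually $N\le2\log p$.

*The covariance.* Let $k=r^2$ be the largest square not exceeding $N/(100\log N)$, and put $H=k^4$. Then $H^k\le e^{N/25}\le p^{0.08}$. For $g=1,\dots,k$, block $g$ has size $p_g$ and loading $\lambda_g$, where

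$$p_g=p_0H^g,\qquad p_0=\Big\lfloor p\Big/\sum_{g=1}^kH^g\Big\rfloor\ge p^{0.9},\qquad\lambda_g=\sqrt\Lambda\,H^{-2g}.$$

Let $e_1,\dots,e_k,f_1,\dots,f_p$ be orthonormal. For $j$ in block $g$, put

$$x_j=\lambda_ge_g+\sqrt{(1-\lambda_g^2)_+}\,f_j .$$

For the fewer than $2p^{0.08}$ remaining indices, put $x_j=f_j$. Then C1 holds, and $\lambda_k^{-2}\le\Lambda^{-1}e^{4N/25}\le2(\log p)^{0.16}$.

*The effect laws.* An effect has type $g$ with probability $k^2/p_g$, and is zero with the remaining probability. An effect of type $g$ equals $\omega_g/\lambda_g$, with $\omega_g$ drawn as follows. Fix a large constant $R$.

- In the first family, put $a=R/\sqrt k$. The laws are indexed by $\tau\in\{-1,1\}^k$, and $\omega_g$ is uniform between $0$ and $2a\tau_g/k^2$.
- In the symmetric family, put $a^2=R/\sqrt r$. Divide $\{1,\dots,k\}$ into $r$ groups of size $r$. The laws are indexed by the sets $S$ containing one element of each group. Here $\omega_g$ is uniform on $[-\sqrt3a/k,\sqrt3a/k]$ if $g\in S$, and is zero otherwise.

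All these laws are unimodal at zero. For large $N$ we have $a\le1$ and $|\omega_g|\le2/k$.

*Reduction to $k$ coordinates.* Let $A_g=\lambda_g\sum_{j\in\text{block }g}\beta_j$, and separate the contributions by type.

The expected number of effects whose type exceeds their block number is at most $2k^3/H=2/k$. The types $h<g$ contribute to $A_g$ a term with expected absolute value at most

$$\sum_{h<g}k^2H^{g-h}H^{-2(g-h)}\le2/k^2.$$

In the first family, the contribution of type $g$ has mean $A_g^*=a\tau_g$ and standard deviation at most $2a/k$.

In the symmetric family, put $A_g^*=0$ for $g\notin S$. For $g\in S$, the contribution of type $g$ is a centered i.i.d. sum with variance $a^2$ and summands bounded by $2/k$. The Wasserstein-1 distance of such a sum from the matching normal law is at most a constant times the sum of the third absolute moments divided by the variance (see Goldstein, 2010). It can therefore be coupled, independently across blocks, with $A_g^*\sim N(0,a^2)$ at mean absolute error $O(1/k)$.

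In both families, $|A-A^*|=O_P(k^{-1/2})$. For sample sizes $K\le\sqrt k$, replacing $A$ by $A^*$ thus changes the law of the data by $o(1)$ in total variation.

Next consider the coordinates along the $f_j$. The expected number of nonzero effects is at most $p^{0.1}$. With probability $1-o(1)$ there are at most $p^{0.2}$ of them, all inside the blocks. Condition on their types and values within each block, and on $A^*$. Their positions remain uniform within blocks.

We have $K\beta_j^2\le u$, where $u=2(\log p)^{0.16}$. So the conditional second moment of the likelihood ratio of these coordinates is at most $Ee^{uO}$, where $O$ is the overlap of two independent placements. Let $l_g$ be the number of nonzero effects in block $g$. A hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963), so

$$Ee^{uO}\le\exp\Big(e^u\sum_gl_g^2/p_g\Big)\le\exp(e^up^{-0.5})\to1 .$$

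Hence, uniformly over both families and over $K\le\sqrt k$, the data are within $o(1)$ in total variation of

$$y_g=\sqrt K\,A_g^*+\xi_g,\qquad g=1,\dots,k,$$

together with independent pure noise. We finish by the usual second moment calculation in this reduced model.

*First family.* At $K=1$, the test based on $\sum_g\tau_gy_g$ has risk $2\Pr\{N(0,1)>R/2\}$. The uniform mixture over $\tau$ has chi-squared divergence from the null satisfying

$$1+\chi^2=\cosh(Ka^2)^k\le\exp\{K^2R^4/(2k)\}.$$

*Symmetric family.* At $K=1$, the mean of $\sum_{g\in S}y_g^2$ increases by $R\sqrt r$, and its variance is at most $8r$ under either hypothesis. The oracle risk is therefore at most $64/R^2$. If $K^2a^4\le1/2$, the uniform mixture over $S$ satisfies

$$1+\chi^2=\Big[1+\frac{(1-K^2a^4)^{-1/2}-1}{r}\Big]^r\le\exp(K^2R^2/r).$$

Choose $R$ so that both oracle risks are at most $\delta/2$. Every test has average risk at least $1-\sqrt{\chi^2}/2$ over the family. For small $c'>0$, this is at least $1-\delta/2$ when $K\le c'\sqrt k$ in the first family, and when $K\le c'k^{1/4}$ in the second. Since $k\asymp N/\log N$, taking $N_0$ large completes the proof. ∎

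### S6. Proof of Theorem 3

Let $\mu_i$ be the null probabilities, and put $e=Y-\mu$ and $\hat e=Y-\hat\mu$. Under $H_0$, the predictors are independent of $\hat e$. So $U\sim N(0,\Sigma)$ exactly, which gives the size.

Compare the logistic model with the auxiliary model

$$Y_i\sim\mathrm{Bernoulli}(\mu_i),\qquad X_i\mid Y_i\sim N(e_i\Sigma\beta,\Sigma).$$

The two agree at $\beta=0$. Put $h^2=\beta^\top\Sigma\beta$ and $t_i=X_i^\top\beta$. For one observation, their log likelihood ratios against the null are $e_it_i-r_i$, with $0\le r_i\le t_i^2/8$, and $e_it_i-e_i^2h^2/2$.

If $h\le1$, then $Et_i^4\le Ch^4$ in both models. The inequality $(\sqrt f-\sqrt g)^2\le\max(f,g)\log^2(f/g)/4$ bounds the squared Hellinger distance per observation by $Ch^4$. For every $\beta$, the two samples are therefore within $\min(1,C\sqrt n\,h^2)$ in total variation. Passing to the auxiliary model for both tests accounts for the stated remainder.

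In that model the law of $Y$ does not depend on $\beta$. Given $Y$, the statistic $U$ follows (2.1) with $\sqrt n$ replaced by

$$\langle e,\hat e\rangle/|\hat e|\ge\{1+\exp(B)\}^{-2}\sqrt n .$$

Here we used that $e_i$ and $\hat e_i$ have the same sign and absolute values between $\{1+\exp(B)\}^{-1}$ and $1$.

Given $Y$, the first $n_0$ predictors reduce by sufficiency to (2.1) with sample size $\sum_{i\le n_0}e_i^2\le n_0$. The competing test thus has risk at least $R_{n_0}^*(G)$. Theorem 1(i) gives the bound.

For sharpness, take $\alpha=0$. The auxiliary model is then equivalent to (2.1) with sample size $n/4$. Multiply the effects in Theorem 2 by $2/\sqrt{n_0}$, and let $n_0\to\infty$ with $p$ and $n/n_0$ fixed. The remainder tends to zero, so the lower bound carries over. ∎

### S7. Proof of Theorem 4

(i) Let $w$ be the constant vector with $\mathcal E_\gamma(w)=1$. Then $a_{\gamma j}(w)$ has a common value $a$. This $w$ satisfies Proposition 1(i) for every $t$, with $z=(1,\dots,1)$ if $a<t^\gamma$ and $z=0$ otherwise. We may thus take $w^{(\gamma)}=w$ and $m=3$. All the $s_j$ are then equal, so $M=1$. Propositions 2 and 3 give a bounded price, as in the proof of Theorem 1.

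(ii) We have $\Sigma^{-1}U\sim N(\sqrt n\beta,\Sigma^{-1})$. Adding Gaussian noise and rescaling turns this into the model with identity covariance and sample size $n\lambda_{\min}(\Sigma)$. In the same way, it can be obtained from the identity model with sample size $n\lambda_{\max}(\Sigma)$. Now apply (i) to the identity matrix.

(iii) Write $g=\gamma_u$. Put $\pi=p^{-1/2}(\log p)^{-g}$ and $\mu^2=32g\log\log p$, and let

$$G_p=(1-\pi)\delta_0+\pi\,\mathrm{Unif}[-\mu,\mu].$$

At sample size one, consider the number of $j$ with $|U_j|>\mu/2$. A null score exceeds this threshold with probability at most $2(\log p)^{-4g}$, and a non-null score with probability at least $1/4$. For large $p$, the alternative raises the mean count by at least $\sqrt p(\log p)^{-g}/5$. Both standard deviations are $O\{\sqrt p(\log p)^{-2g}\}$. Hence $R_1^*(G_p)\to0$.

At the stated sample sizes, every mean shift is at most $\sqrt{0.1\log p}$. Use the same noise under both hypotheses. For $\gamma\le g$, the expected absolute change in $\sum_jU_j^\gamma$ is $O\{p\pi(\log p)^{g/2}\}=o(\sqrt p)$.

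With probability tending to one, the non-null coordinates are below $1.32\sqrt{\log p}$ in absolute value, both before and after the shift. The maximum of the others is $\{1+o_P(1)\}\sqrt{2\log p}$, so the overall maximum is unchanged. All the standardized statistics therefore keep their joint null limit. The power tends to the level, and the risk tends to one. ∎
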